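\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amsfonts,amssymb,amsmath}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}
\begin{frontmatter}

\title{Inverting Separable Kernel Operators of Coupled
Differential-Functional Equations by Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Miao, Peet and Gu found a closed-form inverse for the separable kernel
operator of a complete quadratic Lyapunov-Krasovskii functional, valid
when the matrix inverses in their formula exist. This note gives a short,
self-contained proof. Two auxiliary vectors turn the operator equation
into two linear equations, and eliminating each vector in turn produces
the formula. When the two multiplier terms of the operator are invertible,
the argument also shows that the operator is invertible exactly when one
matrix is nonsingular, so that one hypothesis can be dropped. If, in
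addition, the kernels are continuously differentiable, a dimension count
shows that the inverse preserves the domain of the infinitesimal generator
whenever the operator does. The recovery of feedback gains is described,
and a small example is worked out.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Complete quadratic Lyapunov-Krasovskii functionals lead to stability tests
for time-delay systems in the form of linear matrix inequalities. Their
kernels were taken piecewise linear in \cite{Gu:97} and polynomial in
\cite{Peet:09}, and the theory for coupled differential-functional
equations was developed in \cite{Gu:09}. Feedback design needs one more
ingredient. The synthesis conditions become convex after a change of
variables involving the operator $\cP$ of the functional, and the
controller is obtained only when $\cP$ has been inverted.

For retarded systems with separable kernels, an inverse based on series
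expansion was used in \cite{Peet:09b} and \cite{Peet:13}. A closed form
for coupled differential-functional equations is the main theorem
(Theorem~3) of \cite{Miao:17}. It is proved there by composing $\cP$ with
the proposed inverse and verifying four kernel identities; the composition
in the other order is stated to be similar. The formula was extended to
several delays in \citet[Theorem~9]{Peet:18}, starting from an assumed
structure for the inverse, and was applied to observer design in
\cite{Wu:20}. Inverses for the larger class of partial integral operators
are given in \citet[Section~VII]{Shiv:22} and in Appendix~A.5 of
\cite{PIE:22,PIE:25}. These first invert an integral operator on the
distributed part of the state, and then assemble the full inverse by
operator composition.

This note obtains the theorem of \cite{Miao:17} by solving the equation
$\cP z=f$. The underlying device is classical: an integral equation with a
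separable kernel reduces to a finite linear system
\citep{Goursat:07,Schmidt:07}. Its matrix counterpart is the
Sherman-Morrison-Woodbury formula; see \cite{Hager:89}. The Schur
complement behind the matrix $G$ below also occurs in \cite{PIE:22}, and
\cite{PIE:25} contains a Schur-complement invertibility test which assumes
that the distributed block is invertible. None of these results is invoked
in the proofs.

What is contributed here is an arrangement of the reduction that leaves
almost nothing to compute. With a suitable pair of unknown vectors $v,w$,
the equation $\cP z=f$ becomes
\[
v+Kw=\beta,\qquad w-Gv=\alpha,
\]
where $K$ and $G$ are symmetric matrices. Eliminating $w$ leaves the
matrix $I+KG$, and eliminating $v$ leaves its transpose. The two resulting
expressions give the two rows of $\cP^{-1}$.

\section{Preliminaries}

Let $r>0$. All integrals are over $[-r,0]$, and the variable of
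integration is omitted when no confusion can arise. The systems in
question are
\begin{align*}
\dot x(t)&=Ax(t)+By(t-r)+\int E(\theta)y(t+\theta)\,d\theta,\\
y(t)&=Cx(t)+Dy(t-r),
\end{align*}
with $x(t)\in\R^n$ and $y(t)\in\R^m$. The state space is
$W=\R^n\times\mathcal{PC}$, where $\mathcal{PC}$ consists of the piecewise
continuous functions from $[-r,0]$ to $\R^m$. It is equipped with
\[
\langle(\psi_1,\phi_1),(\psi_2,\phi_2)\rangle
=r\psi_1^\top\psi_2+\int\phi_1^\top\phi_2 .
\]
Write $Y=\R^n\times C^1([-r,0],\R^m)$. As in \cite{Miao:17}, the domain of
the infinitesimal generator is taken to be
\begin{equation}\label{X}
X=\{(\psi,\phi)\in Y:\ \phi(0)=C\psi+D\phi(-r)\}.
\end{equation}

A complete quadratic functional has the form $\langle z,\cP z\rangle$,
where $\cP(\psi,\phi)=(g,h)$ is given by
\begin{equation}\label{P}
\begin{aligned}
g&=P\psi+\int Q(\theta)\phi(\theta)\,d\theta,\\
h(s)&=rQ^\top(s)\psi+S(s)\phi(s)+\int R(s,\theta)\phi(\theta)\,d\theta .
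\end{aligned}
\end{equation}
Here $P\in\R^{n\times n}$ and $S(s)\in\R^{m\times m}$ are symmetric, and
$R(s,\theta)=R^\top(\theta,s)$. We call $(P,Q,R,S)$ the parameters of the
operator, and $P$, $S$ its multiplier terms.

\section{Inverse Operator}

This section proves the inversion formula and then the invariance of $X$.
No positivity is assumed.

\textbf{Definition 1} \citep{Miao:17}\textbf{.} The operator (\ref{P}) is
\emph{separable} if
\[
Q(s)=HZ(s),\qquad R(s,\theta)=Z^\top(s)\Gamma Z(\theta),
\]
where $H\in\R^{n\times q}$, $\Gamma=\Gamma^\top\in\R^{q\times q}$ and
$Z(s)\in\R^{q\times m}$.

\begin{thm}\label{main}
Let $\cP$ be separable, with $P$ and every $S(s)$ nonsingular, and with
$Z$, $S$, $S^{-1}$ piecewise continuous. Put
\begin{align*}
\hat S&=S^{-1}, & \hat Z&=ZS^{-1},\\
K&=\int ZS^{-1}Z^\top, & G&=\Gamma-rH^\top P^{-1}H .
\end{align*}
If $I+KG$ is singular, then $\cP$ is not injective. Otherwise $\cP$ is a
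bijection of $W$, and $\cP^{-1}$ is the operator of the form (\ref{P})
with parameters $(\hat P,\hat Q,\hat R,\hat S)$, where
\begin{align*}
\hat Q(s)&=\hat H\hat Z(s), &
\hat R(s,\theta)&=\hat Z^\top(s)\hat\Gamma\hat Z(\theta),\\
T&=(I+KG)^{-1}, & \hat H&=-P^{-1}HT,\\
\hat\Gamma&=-T^\top G, & \hat P&=[I+rP^{-1}HTKH^\top]P^{-1}.
\end{align*}
If $I+K\Gamma$ is nonsingular as well, then
\begin{equation}\label{old}
\hat\Gamma=[rT^\top H^\top P^{-1}H-\Gamma](I+K\Gamma)^{-1}.
\end{equation}
\end{thm}

Since $I+KG=I+K\Gamma-rKH^\top P^{-1}H$, these formulas, with $\hat\Gamma$
written as in (\ref{old}), are exactly those of Theorem~3 in
\cite{Miao:17}.

\begin{pf}
Fix $(g,h)\in W$ and consider the equation $\cP(\psi,\phi)=(g,h)$. Set
\begin{equation}\label{vw}
v=\int Z\phi,\qquad w=rH^\top\psi+\Gamma v .
\end{equation}
Then $\cP(\psi,\phi)=(P\psi+Hv,\ S\phi+Z^\top w)$, so the equation reads
\begin{equation}\label{back}
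\psi=P^{-1}(g-Hv),\qquad \phi=\hat Sh-\hat Z^\top w .
\end{equation}
For any $v,w\in\R^q$, (\ref{back}) defines an element of $W$. By
substitution, this element satisfies (\ref{vw}) if and only if
\begin{equation}\label{fin}
v+Kw=\beta,\qquad w-Gv=\alpha,
\end{equation}
where $\alpha=rH^\top P^{-1}g$ and $\beta=\int\hat Zh$. The solutions of
the operator equation are therefore in one-to-one correspondence with
those of (\ref{fin}).

Eliminating $w$ or $v$ from (\ref{fin}) gives, respectively,
\[
(I+KG)v=\beta-K\alpha,\qquad (I+GK)w=\alpha+G\beta .
\]
The first of these, together with $w=\alpha+Gv$, is equivalent to
(\ref{fin}). So if $I+KG$ is singular, there is a nonzero solution for
$(g,h)=0$. If it is nonsingular, there is exactly one solution for each
$(g,h)$, and since $I+GK=(I+KG)^\top$, it is
\[
v=T(\beta-K\alpha),\qquad w=T^\top(\alpha+G\beta).
\]
With these values, (\ref{back}) becomes
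\begin{equation}\label{inv}
\psi=\hat Pg+\hat H\beta,\qquad
\phi=\hat Sh+\hat Z^\top(r\hat H^\top g+\hat\Gamma\beta),
\end{equation}
which is the stated inverse. Finally, multiply the identity
\[
(I+GK)\Gamma-G(I+K\Gamma)=\Gamma-G=rH^\top P^{-1}H
\]
on the left by $T^\top$. This gives
$\Gamma+\hat\Gamma(I+K\Gamma)=rT^\top H^\top P^{-1}H$, and hence
(\ref{old}).
\end{pf}

\begin{rem}
The proof uses only that $\mathcal{PC}$ is a vector space which contains
the columns of $Z^\top$, is closed under multiplication by $S$ and
$S^{-1}$, and has $Z\phi$ integrable for each of its elements $\phi$. It
applies without change to any other such space, for instance to $L_2$ when
$Z$ is square integrable and $S$, $S^{-1}$ are bounded and measurable.
\end{rem}

\begin{rem}
From $G(I+KG)=(I+GK)G$ we get $T^\top G=GT$, and in the same way
$TK=KT^\top$. Thus $\hat\Gamma$ and $\hat P$ are symmetric, and $\cP^{-1}$
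is again separable.
\end{rem}

The next result is Theorem~4 of \cite{Miao:17}. The proof given there
passes through explicit boundary identities for the kernels and a
calculation that is omitted. It checks only the boundary condition in
(\ref{X}) and takes the smoothness of the kernels for granted. Here that
smoothness is stated as a hypothesis.

\begin{thm}\label{dom}
In the setting of Theorem~\ref{main}, let $I+KG$ be nonsingular and let
$Z$, $S$ be continuously differentiable. If $\cP X\subseteq X$, then
$\cP^{-1}X\subseteq X$.
\end{thm}

\begin{pf}
By (\ref{P}) and (\ref{inv}), both $\cP$ and $\cP^{-1}$ map $Y$ into $Y$,
so $\cP Y=Y$. Since $\cP X\subseteq X$, the operator $\cP$ induces a
linear map of $Y/X$ onto itself. By (\ref{X}), $\dim Y/X\le m$, so this
map is also injective. That is, $z\in Y$ and $\cP z\in X$ imply $z\in X$.
Now take $z=\cP^{-1}f$ with $f\in X$.
\end{pf}

\section{Controller Synthesis}

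The synthesis conditions in Proposition~1 of \cite{Miao:17}, which are not
reproved here, search for a coercive separable operator $\cP$ and a map
\[
\mathcal M(\psi,\phi)=M_0\psi+M_1\phi(-r)+\int M_2\phi .
\]
The feedback applied to the state $(x(t),y(t+\cdot))$ is then
$\mathcal M\cP^{-1}$. We check that Theorem~\ref{main} applies to such an
operator when its kernels are continuous, and read off the gains.

\textbf{Proposition 1.} Let $\cP$ be separable, let $Z$, $S$, $M_2$ be
continuous, and suppose that for some $\epsilon>0$,
\begin{equation}\label{coer}
\langle z,\cP z\rangle\ge\epsilon\langle z,z\rangle
\quad\text{for all } z\in W .
\end{equation}
Then $P$, every $S(s)$, and $I+KG$ are nonsingular, and
\[
\mathcal M\cP^{-1}(g,h)=K_0g+K_1h(-r)+\int K_2h,
\]
where, with $N=M_1\hat Z^\top(-r)+\int M_2\hat Z^\top$,
\begin{align*}
K_0&=M_0\hat P+rN\hat H^\top,\qquad K_1=M_1\hat S(-r),\\
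K_2(s)&=M_2(s)\hat S(s)+(M_0\hat H+N\hat\Gamma)\hat Z(s).
\end{align*}

\begin{pf}
Taking $z=(\psi,0)$ in (\ref{coer}) gives $P\ge\epsilon I$. Next take
$z=(0,\phi)$, where $\phi$ equals a constant vector $c$ on a subinterval
of length $\delta$ containing $s$, and vanishes elsewhere. The term
involving $R$ is $O(\delta^2)$, so dividing by $\delta$ and letting
$\delta\to0$ gives $c^\top S(s)c\ge\epsilon c^\top c$. Hence $S^{-1}$
exists and is continuous. If $I+KG$ were singular, Theorem~\ref{main}
would give a nonzero $z$ with $\cP z=0$. Its second component is
continuous by (\ref{back}), so $\langle z,z\rangle>0$, contrary to
(\ref{coer}). The gains follow by applying $\mathcal M$ to (\ref{inv}).
\end{pf}

\begin{rem}
Replacing $H$ by $0$ preserves (\ref{coer}), because the new quadratic
form is the sum of the values of the old one at $(\psi,0)$ and $(0,\phi)$.
It also replaces $G$ by $\Gamma$. Under the hypotheses of Proposition~1,
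therefore, $I+K\Gamma$ is nonsingular too. Dropping this assumption from
the inversion theorem matters only outside that setting.
\end{rem}

We close with an example in which it does matter. Let $n=m=q=r=1$,
$P=S=Z=H=1$ and $\Gamma=-1$, so that
\[
\cP(\psi,\phi)=\Big(\psi+\int\phi,\ \ \psi+\phi-\int\phi\Big).
\]
Here $K=1$ and $1+K\Gamma=0$, so (\ref{old}) is undefined. However, $G=-2$
and $T=-1$, and Theorem~\ref{main} gives $\hat P=0$, $\hat H=1$ and
$\hat\Gamma=-2$. Thus
\[
\cP^{-1}(g,h)=\Big(\int h,\ \ g+h-2\int h\Big),
\]
as substitution confirms.

\section{Conclusions}

The inversion formula of Miao, Peet and Gu follows from elimination in two
linear equations, with no composition of operators and no kernel
identities to verify. For a separable operator with invertible multiplier
terms, the same equations show that invertibility is decided by the single
matrix $I+KG$. When the kernels are also continuously differentiable,
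invariance of the generator's domain passes from the operator to its
inverse because that domain has finite codimension in $Y$.

\end{document}
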